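# The Price of Locality for Periodic Agents in Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable algorithms for average-reward multi-agent Markov Decision Processes (MMDPs) treat agents with independent transitions as independent in the long run. This is false for periodic agents, such as robots that must move on a grid or patrols on fixed routes, because their phases remain locked. We determine how much reward local policies then lose against centralized control. For strongly connected agents with $n$ states and $b$ bits of memory each, and a monotone submodular reward, the worst-case loss is a factor $n^{\Theta(1/\log(b+\log n))}$, up to constants, over teams of any size. For stationary policies this is $n^{\Theta(1/\log\log n)}$. We give a polynomial-time algorithm that achieves this order, and prove that approximating even the best stationary local policy within $n^{c/\log\log n}$ is NP-hard for some $c>0$. The loss is governed by the number of distinct primes dividing a single agent's period. The guarantee extends to $\delta$-transition dependent MMDPs with an additive error.

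## I. Introduction

Sahabandu, Niu, Clark and Poovendran [1] compute local policies for MMDPs with submodular rewards and weakly dependent transitions. Each agent optimizes against the product of the other agents' stationary distributions. This step relies on their assumption that every stationary policy induces an irreducible and aperiodic chain.

Aperiodicity excludes natural models. In the grid model specified in [1], a robot moves to a neighboring cell at every step, and so has period two. Two robots that start on opposite colors of the checkerboard never meet, even if their transitions are independent.

The resulting error can be large. Let $n$ agents move in lockstep around an $n$-cycle. In state $s$, an agent covers either a shared target $s$ of weight 3 or a private target of weight 1. Under the product of stationary distributions, the shared target has marginal value at least $3(1-1/n)^{n-1}>1$. Every best response therefore chooses it. The team earns 3 per step, while the private targets would earn $n$.

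Correcting the distribution repairs this example, but a second difficulty remains. An agent of period $d$ reads the time modulo $d$ from its state, whereas a central controller reads it modulo every agent's period. We therefore ask: *without aperiodicity, how much of the centralized optimum can local policies retain, and how much memory do they need?* Our contributions are these.

- We give a polynomial-time algorithm whose stationary local policies are within $2^{O(w)}$ of the centralized optimum, where $w$ bounds the number of distinct prime factors of each period. The factor does not depend on the number of agents or on mixing times.
- We prove upper and lower bounds of the form $n^{\Theta(1/\log(b+\log n))}$ for agents with $b$ bits of memory. In particular, a constant factor can be guaranteed if and only if $b=n^{\Omega(1)}$.
- We prove NP-hardness of approximation within $n^{c/\log\log n}$ for stationary local policies. This matches the algorithm up to the constant in the exponent.

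Sections II and III cover earlier work and background. Section IV gives the model and algorithm, and Section V analyzes them. Section VI constructs the hard instances, and Section VII concludes.

## II. Related Work

Transition-independent (TI) MDPs were studied by Becker et al. [2], and their average-reward version by Petrik and Zilberstein [3]. Kumar et al. [4] used submodular rewards to obtain approximation guarantees, which [1] extended to weak dependence under ergodicity. Chen et al. [5] obtain half of the centralized optimum over a finite horizon, and Zolfimoselo et al. [6] extend this to trajectory rewards. The policies in [5], [6] are indexed by time, so every agent has a complete clock. Our results show that no constant factor holds over an infinite horizon when agents have $n^{o(1)}$ bits of memory.

The closest static result is due to Fujii [7]. He compares strategies that see one player's type with those that see all types. The worst-case ratio is $1-1/e$ for independent types, by the correlation gap [8], and $\Theta(1/\sqrt m)$ for $m$ arbitrarily correlated types. Phases fall between these cases, since each is determined by a few out of many independent residues. Lemma 5 gives a bound free of $m$ for this structure.

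Several of our tools are borrowed. The greedy analysis follows Fisher et al. [9], and sampled marginal rewards appear in [5]. Comparison with an independent copy is standard in Bayesian games (see [7]), and the random coloring is the color-coding of Alon et al. [10]. The count in Lemma 6 adapts Erdős's argument for the multiplication table problem (see [11]).

## III. Background and Preliminaries

We recall facts on periodic chains and submodular functions. Throughout, $\log$ has base 2.

### A. Periodic Markov Chains

The *period* $d$ of a strongly connected digraph is the greatest common divisor of its cycle lengths. Given a root, each vertex has a *phase* in $\mathbb Z_d$, such that the root has phase 0 and every arc increases the phase by one.

**Lemma 1** (see [12, Appendix A]). *Let $(X_t)$ be a finite time-homogeneous Markov chain, and let $s$ lie in a recurrent class of period $d$. Then $\Pr(X_t=s)$ converges along each residue class of $t$ modulo $d$. If the chain is irreducible with stationary distribution $q$ and starts at the root, the limit is $d\,q(s)$ when $t$ is congruent to the phase of $s$, and zero otherwise.*

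### B. Submodularity

Let $f$ be monotone and submodular, and write $f(Y\mid W)=f(Y\cup W)-f(W)$. This quantity is subadditive in $Y$ and nonincreasing in $W$. For a sequence of sets, $Z_{<j}$ denotes $Z_1\cup\dots\cup Z_{j-1}$. We identify elements with singletons.

**Lemma 2.** *If $Y=\bigcup_jY_j$ and $Z=\bigcup_jZ_j$, then*
$$f(Y\mid W)\le f(Z\mid W)+\sum_j f(Y_j\mid W\cup Z_{<j}).$$

*Proof:* Monotonicity gives $f(Y\mid W)\le f(Z\mid W)+f(Y\mid W\cup Z)$. Apply the two properties above to the last term. ∎

## IV. Problem Formulation and Proposed Algorithm

### A. System Model and Problem Formulation

There are $m$ agents. Agent $i$ has a state set $S_i$ with $|S_i|\le n$, where $n\ge2$, a finite action set $A_i$, a transition function $P_i$, and a fixed initial state. Transitions are independent except in Corollary 2, and there is no environment state.

Let $E_i=\{i\}\times S_i\times A_i$ and $E=\bigcup_iE_i$. The reward is
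$$R(s,a)=f(\{(i,s_i,a_i):i=1,\dots,m\}),$$
where $f$ is monotone and submodular on $E$, is given by a value oracle, and satisfies $f(\emptyset)=0$.

The graph of agent $i$ has an arc $s\to s'$ whenever $P_i(s,a,s')>0$ for some $a$. **We assume only that each agent's graph is strongly connected.** Let $d_i\le n$ be its period and $\phi_i$ its phase function, rooted at the initial state. Under any policy, agent $i$ has phase $t\bmod d_i$ at time $t$.

Define
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E\,R(s_t,a_t).$$
Let $J^*$ be the supremum over all centralized, randomized, history-dependent policies.

In a *$b$-bit local policy*, each agent has $2^b$ memory values and a fixed initial value. It draws its action and next memory value, with private randomness, from a fixed distribution that depends on its own state and memory. For $b=0$ these are the stationary local policies of [1], with randomization allowed. Let $J_b^*$ be their optimal value. The *price of locality* is
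$$\rho(n,b)=\sup J^*/J_b^*,$$
where the supremum is over all such instances with $J^*>0$, for any $m$ and any action sets. We will express it in terms of
$$\ell(n,b)=\frac{\log n}{\log(b+2+\log n)}.$$

### B. Proposed Algorithm

Let $\mathcal X_i$ be the polytope of probability distributions $x$ on $E_i$ satisfying
$$\sum_a x(s',a)=\sum_{s,a}x(s,a)P_i(s,a,s')\qquad\text{for all }s'. \tag{1}$$
Summing (1) over the states of one phase shows that every phase has mass $1/d_i$. Hence, for each integer $\theta$,
$$x^\theta(s,a)=d_i\,x(s,a)\,\mathbf 1\{\phi_i(s)\equiv\theta \bmod d_i\}$$
is a probability distribution.

Let $D=\operatorname{lcm}(d_1,\dots,d_m)$, and let $\theta$ be uniform on $\mathbb Z_D$. For $x\in\prod_i\mathcal X_i$, draw $\sigma_i\sim x_i^\theta$ independently given $\theta$, and set
$$\Phi(x)=\mathbf E f(\{\sigma_1,\dots,\sigma_m\}),\qquad \Phi^*=\max_x\Phi(x).$$

The algorithm maximizes $\Phi$ greedily. Once $\hat x_1,\dots,\hat x_{i-1}$ are fixed, the local reward of $\xi=(i,s,a)$ is
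$$r_i(\xi)=\mathbf E\big[f(\xi\mid\sigma_{<i})\ \big|\ \theta\equiv\phi_i(s)\bmod d_i\big],\qquad \sigma_j\sim\hat x_j^\theta. \tag{2}$$
Let $u_i\in\mathcal X_i$ be the stationary state-action distribution under uniformly random actions. All its entries are positive.

**Algorithm 1** (accuracy $\epsilon\in(0,1)$, failure probability $\zeta$). For $i=1,\dots,m$:

1. By sampling, compute an estimate $\hat r_i(\xi)$ of (2) within $\frac{\epsilon}{2m}f(\xi)$, for each $\xi\in E_i$.
2. Find $z_i\in\mathcal X_i$ maximizing $\langle\hat r_i,z_i\rangle$.
3. Set $\hat x_i=(1-\epsilon)z_i+\epsilon u_i$, and output $\hat\pi_i(a\mid s)\propto\hat x_i(s,a)$.

Step 3 ensures that the agent's chain is irreducible with period exactly $d_i$.

Each sample in step 1 lies in $[0,f(\xi)]$. By Hoeffding's inequality, $O(m^2\epsilon^{-2}\log(2|E|/\zeta))$ samples per element make all estimates accurate with probability at least $1-\zeta$. We work on this event below. Since $\theta$ has $O(m\log n)$ bits and step 2 is a linear program, the running time is polynomial.

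## V. Optimality Analysis

The analysis has three steps. We describe the long-run behavior of policies, compare Algorithm 1 with $\Phi^*$, and then compare $\Phi^*$ with $J^*$.

Let $O=\{o_1,\dots,o_m\}$ be random, with $o_i\in E_i$. We say that $(\theta,O)$ *has marginals $x$* if $\theta$ is uniform on $\mathbb Z_D$ and, for each $i$, the law of $o_i$ given $\theta\bmod d_i$ is $x_i^\theta$. The elements may otherwise depend arbitrarily on $\theta$ and on each other.

**Lemma 3.** *(a) If $x\in\prod_i\mathcal X_i$ has positive entries, the policies $\pi_i(a\mid s)\propto x_i(s,a)$ satisfy $J(\pi)=\Phi(x)$. Consequently $\Phi^*\le J_0^*\le J^*$.*

*(b) For every centralized policy $\pi$, there are $x\in\prod_i\mathcal X_i$ and a pair $(\theta,O)$ with marginals $x$ such that $J(\pi)=\mathbf Ef(O)$.*

*Proof:* (a) Agent $i$'s chain is irreducible with period $d_i$, and $x_i$ is its stationary state-action distribution. By Lemma 1, its state-action law at time $t$ is $x_i^t+o(1)$. The agents are independent at each fixed time, so averaging over $t$ gives $\Phi(x)$. The consequence follows because positive $x$ are dense and $\Phi$ is continuous.

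(b) Draw $t$ uniformly from $\{0,\dots,T-1\}$, and record $t\bmod D$ and the agents' triples at time $t$. Take a subsequence of $T$ along which the average reward tends to $J(\pi)$ and this joint law converges. Let $(\theta,O)$ have the limiting law. Then $\theta$ is uniform. The law $x_i$ of $o_i$ satisfies (1), because the error in (1) at horizon $T$ is at most $1/T$. The phase of $o_i$ equals $\theta\bmod d_i$, so conditioning on this residue gives $x_i^\theta$. ∎

**Lemma 4.** *Algorithm 1 satisfies $J(\hat\pi)\ge\frac12(1-\epsilon)^2\Phi^*$. If $d_1\mid d_2\mid\dots\mid d_m$, the same holds with $J^*$ in place of $\Phi^*$.*

*Proof:* Let $x$ maximize $\Phi$. Given $\theta$, draw all $o_i\sim x_i^\theta$ and $\sigma_i\sim\hat x_i^\theta$ independently. By (2),
$$\mathbf Ef(o_i\mid\sigma_{<i})=\langle r_i,x_i\rangle,\qquad \sum_i\langle r_i,\hat x_i\rangle=\Phi(\hat x). \tag{3}$$
For any $z\in\mathcal X_i$, monotonicity gives $\sum_\xi z(\xi)f(\xi)\le\Phi^*$. Hence $|\langle\hat r_i-r_i,z\rangle|\le\epsilon\Phi^*/(2m)$. Since $r_i\ge0$, it follows that
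$$\langle r_i,x_i\rangle\le\langle r_i,z_i\rangle+\frac{\epsilon\Phi^*}{m}\le\frac{\langle r_i,\hat x_i\rangle}{1-\epsilon}+\frac{\epsilon\Phi^*}{m}.$$
Lemma 2 now yields
$$\mathbf Ef(O)\le\Phi(\hat x)+\sum_i\langle r_i,x_i\rangle\le\frac{2\,\Phi(\hat x)}{1-\epsilon}+\epsilon\Phi^*. \tag{4}$$
The first claim follows from $\mathbf Ef(O)=\Phi^*$ and $\Phi(\hat x)=J(\hat\pi)$.

For the second, take $x$ and $(\theta,O)$ from Lemma 3(b), and draw $\sigma$ independently of $O$ given $\theta$. By divisibility, $\sigma_{<i}$ depends only on $\theta\bmod d_i$ and private randomness. It is therefore independent of $o_i$ given $\theta\bmod d_i$, so (3) and (4) still hold. Take the supremum over centralized policies and use $\Phi^*\le J^*$. ∎

For general periods, a central controller can make $o_i$ depend on phases that the other agents see and agent $i$ does not. The next lemma bounds the value of this information. Define
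$$\gamma_w=\frac{(3w)^w}{w!}\le(3e)^w.$$

**Lemma 5.** *Suppose that $d_i=Kd_i'$ for all $i$, where each $d_i'$ is coprime to $K$ and has at most $w$ distinct prime factors, $w\ge1$. If $(\theta,O)$ has marginals $x$, then $\mathbf Ef(O)\le\gamma_w\Phi(x)$.*

The proof is in the Appendix. One may always take $K=1$, and the number of primes used by the whole team is unrestricted.

**Theorem 1.** *Let the periods be as in Lemma 5. With probability at least $1-\zeta$, Algorithm 1 returns stationary local policies such that*
$$J^*\le\kappa\,J(\hat\pi),\qquad \kappa=\frac{2\gamma_w}{(1-\epsilon)^2}.$$
*If $d_1\mid\dots\mid d_m$, one may take $\kappa=2/(1-\epsilon)^2$.*

*Proof:* Lemmas 3(b) and 5 give $J^*\le\gamma_w\Phi^*$. Apply Lemma 4. ∎

Memory helps by making the residues at all small primes common knowledge.

**Corollary 1.** *There is an absolute constant $C$ such that $b$-bit local policies with $J^*\le C\,2^{C\ell(n,b)}J(\hat\pi)$ can be computed in randomized time polynomial in the input size and $2^b$.*

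*Proof:* Let $B=\lfloor b/\log n\rfloor$ and
$$K=\prod_{p\le B,\ p\text{ prime}}p^{\lfloor\log_pn\rfloor}\le n^B\le2^b.$$
Give each agent a counter modulo $K$, and regard it as a part of the state that the reward ignores. This does not change $J^*$.

The reachable augmented graph is strongly connected, since any walk from the initial state can be closed and then repeated $K$ times. Its period is $\operatorname{lcm}(d_i,K)=Kd_i'$, where $d_i'$ is the part of $d_i$ composed of primes exceeding $B$.

We may assume $n\ge4$. An integer at most $n$ has $O(\log n/\log\log n)$ distinct prime factors, which is $O(\ell)$ when $b\le\log^2n$. When $b>\log^2n$, each prime factor of $d_i'$ exceeds $b/\log n>\sqrt b$, so there are at most $2\log n/\log b=O(\ell)$ of them. Apply Theorem 1 with $\epsilon=1/2$. ∎

We next allow $\delta$-transition dependence [1, Definition 3]. This means that agent $i$'s next-state law, given its own state and action, varies by at most $\delta$ in total variation as the other agents' states, actions and next states vary.

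Given such an MMDP $\mathcal M$, average these conditional laws uniformly to obtain a TI-MDP $\hat{\mathcal M}$. Assume that its agents are strongly connected. Let $S^\circ$ be the set of joint states whose phases agree with a common time. This set is closed in both models.

For a transition matrix $P$ with one recurrent class, let $\lambda(P)$ be half the largest $\ell_1$ distance between two rows of the group inverse $(I-P)^\#$. This is the coefficient used in [1].

**Corollary 2.** *Suppose that every stationary joint policy of $\hat{\mathcal M}$ induces a chain on $S^\circ$ with one recurrent class and coefficient at most $\lambda^\circ$. Then the output of Algorithm 1 on $\hat{\mathcal M}$ satisfies, with $R_{\max}=\max R$,*
$$J^*_{\mathcal M}\le\kappa J_{\mathcal M}(\hat\pi)+(\kappa+1)R_{\max}\lambda^\circ m\delta.$$

*Proof:* We follow [1, Lemmas 5 and 6] on $S^\circ$. Fix a stationary policy, with transition matrices $P,\hat P$ and limiting average distributions $q,\hat q$. Coupling the next states one agent at a time shows that corresponding rows of $P$ and $\hat P$ are within $m\delta$ in total variation. The identity
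$$q-\hat q=q(P-\hat P)(I-\hat P)^\#$$
then gives $\|q-\hat q\|_{TV}\le\lambda^\circ m\delta$. The policy's two values thus differ by at most $R_{\max}\lambda^\circ m\delta$. Apply this to $\hat\pi$ and to a stationary optimal policy of $\mathcal M$, which exists [12], and use Theorem 1. ∎

For robots that must move on a grid, all periods equal two. Corollary 2 then gives a factor arbitrarily close to 2, as in [1], but against the centralized optimum.

## VI. Worst-Case Instances

We study two target-coverage scenarios. The first limits every policy with bounded memory, and the second limits efficient algorithms.

### A. Common Setting

Fix integers $k\ge w\ge10$, and let $V=12k$. Let $Q$ consist of the $V$ smallest primes that are at least $V$. They are at most $V^2$, since there are at least $V^2/(2\ln V)\ge2V$ primes up to $V^2$. Let $L$ be their product. For an integer $y$, define
$$H(y)=\{p\in Q:\ (y\bmod p)<pw/V\}.$$

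For $y$ uniform on $\mathbb Z_L$, the events $p\in H(y)$ are independent, with probabilities in $[w/V,(w+1)/V]$. For any $Q'\subseteq Q$ with $|Q'|\ge11k$, we have
$$\Pr(|H(y)|\ge w)\ge1/2, \tag{5}$$
$$\Pr(|H(y)|\ge3w/2)\le e^{-w/16}, \tag{6}$$
$$\Pr(|H(y)\cap Q'|\le w/2)\le e^{-w/16}. \tag{7}$$

For (5), $|H(y)|$ dominates a binomial variable with integer mean $w$, and such a variable has median $w$ [13]. The other two are Chernoff bounds. In (6), the mean is at most $1.1w$, giving exponent $(1.5\ln\frac{15}{11}-0.4)w>w/16$. In (7), the mean is at least $11w/12$, giving exponent $25w/264>w/16$.

A *type* is a product of $w$ distinct primes of $Q$. Type $d$ *fits* $y$ if all its prime factors lie in $H(y)$. This depends only on $y\bmod d$. When $|H(y)|\ge w$, let $d(y)$ be the product of the $w$ smallest primes in $H(y)$. Otherwise $d(y)$ is undefined.

There are $M$ targets, with labels $y_1,\dots,y_M\in\mathbb Z_L$. Each agent has a type and selects one target per step. An agent of type $d$ can cover its selected target $j$ at time $t$ only if $d$ fits $y_j-t$. The reward is the number of covered targets.

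The next lemma shows that agents who see few primes concentrate on a small set of targets.

**Lemma 6.** *Let each agent follow a finite-memory local policy. Suppose that every recurrent class of its state-memory chain in which it can cover a target has a period that is a multiple of its type and is divisible by at most $k$ primes of $Q$. Then*
$$J(\pi)\le(M+m)e^{-w/16}.$$

*Proof:* Call target $j$ *crowded* at time $t$ if $|H(y_j-t)|\ge3w/2$. By (6), crowded targets contribute at most $Me^{-w/16}$ to the average reward.

Fix an agent and a recurrent class as in the statement, with period $T$. Let $Q'=\{p\in Q:p\nmid T\}$. This set has at least $11k$ elements and contains no prime factor of the agent's type. If the agent covers an uncrowded target $j$, its own $w$ primes lie in $H(y_j-t)$, and so
$$|H(y_j-t)\cap Q'|<w/2. \tag{8}$$

By Lemma 1, the probability that the agent is in this class and selects $j$ at time $t$ has the form $g(t\bmod T,j)+o(1)$. For each residue, the sum of $g$ over $j$ is the probability of absorption in the class.

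For $t$ uniform modulo $\operatorname{lcm}(T,L)$, the residues of $t$ at the primes of $Q'$ are jointly uniform and independent of $t\bmod T$. By (7), event (8) therefore has probability at most $e^{-w/16}$ for each $j$ and each value of $t\bmod T$.

Summing over targets and classes, the agent covers uncrowded targets at an average rate of at most $e^{-w/16}$. Transient states contribute nothing to the average. Sum over the agents. ∎

### B. Agents on Fixed Cycles

*1) Setting:* Given $n$ and $b$, let
$$k=\lceil b+\log n\rceil,\qquad w=\left\lfloor\frac{\log n}{2\log(12k)}\right\rfloor,$$
and suppose that $w\ge10$. Every type is at most $V^{2w}\le n$, so there are at most $n$ types.

Take $M=n$ targets. Let $\mu_d=\Pr(d(y)=d)$ for uniform $y\in\mathbb Z_L$, and create $m_d=\lceil n\mu_d\rceil$ agents of type $d$. Thus $m\le2n$.

An agent of type $d$ has state set $\mathbb Z_d$, starts at 0, and always moves from $s$ to $s+1$. Its action is a target $j$, which it covers exactly when $d$ fits $y_j-s$. The reward is a coverage function of the agents' triples, and so is monotone and submodular.

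*2) Result:* These instances show that Corollary 1 has the right order.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $b\ge0$,*
$$c\,2^{c\,\ell(n,b)}\le\rho(n,b)\le C\,2^{C\ell(n,b)}.$$
*The lower bound holds with at most $2n$ agents, $n$ actions each, deterministic uncontrolled dynamics, and a coverage reward.*

*Proof:* The upper bound is Corollary 1. For the lower bound, note that $w\ge\ell/10-1$. If $w<10$, then $\ell$ is bounded and $\rho\ge1$ suffices. Otherwise we use the setting above.

Choose the labels independently and uniformly. At time $t$, let $Z_d$ count the targets with $d(y_j-t)=d$. A central controller assigns these targets to distinct agents of type $d$, and earns $\sum_d\min(m_d,Z_d)$.

The variable $Z_d$ is binomial with mean $\nu=n\mu_d\le m_d$. If $\nu>0$, then $m_d\ge1$ and $\mathbf EZ_d^2\le\nu^2+\nu\le2m_d\nu$. The inequality $\min(a,z)\ge z-z^2/(4a)$ gives
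$$\mathbf E\min(m_d,Z_d)\ge n\mu_d/2.$$
By (5), the expected reward at each time is at least $n/4$. Averaging over $t\in\mathbb Z_L$, some choice of labels has $J^*\ge n/4$.

Under a $b$-bit local policy, a recurrent class of an agent of type $d$ has a period that is a multiple of $d$ and is at most $n2^b$. This period has at most $k$ distinct prime factors. Lemma 6 gives $J_b^*\le3ne^{-w/16}$, and hence
$$J^*/J_b^*\ge e^{w/16}/12.\qquad∎$$

The same instances show that the exponential dependence on $w$ in Theorem 1 is necessary. Lemma 6 uses only each agent's marginal law, so shared randomness does not avoid the lower bound.

### C. Agents That Choose Their Routes

An algorithm might still come close to $J_0^*$, which is the kind of benchmark used in [1]. We rule this out by letting agents obtain a clock from their routes, but only by solving an NP-hard problem.

*1) Setting:* Given a digraph and two pairs of terminals, it is NP-complete to decide whether the pairs can be joined by vertex-disjoint directed paths [14]. Add an arc from each sink to the other pair's source. If the two new arcs do not lie in one strong component, the answer is no, and otherwise we restrict to that component. It is therefore NP-complete to decide whether a strongly connected digraph $G$ has a simple cycle through two given arcs $\alpha$ and $\beta$.

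Let $G$ have $h$ arcs, where $h$ may be assumed large. Take $k=w=\lceil\log h/\log\log h\rceil$, so that $L\le V^{2V}=h^{O(1)}$. Use one target for each label in $\mathbb Z_L$. For each $y\in\mathbb Z_L$ with $|H(y)|\ge w$, create an agent $y$ of type $d=d(y)$. By (5), $L/2\le m\le L$.

For this agent, choose $a\in(hL,(h+1)L]$ with
$$a\equiv0\pmod d,\qquad a\equiv1\pmod{L/d}.$$
Its state graph is obtained from $G$ by replacing

- $\alpha$ with a path of length $a$,
- $\beta$ with a path of length $(h+2)L-a$, and
- every other arc with a path of length $L$.

The agent starts at the tail of $\alpha$. An action selects an outgoing arc and a target $y'$. The target is covered exactly when the agent is at the $j$th interior vertex of the path replacing $\alpha$, with $1\le j\le hL$, and $d$ fits $y'-j$. All path lengths are multiples of $d$, so $j\equiv t\pmod d$, as Section VI-A requires.

The construction takes polynomial time, and the number of local states satisfies $h\le n\le h^{O(1)}$.

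*2) Result:* The guarantee of Algorithm 1 is optimal up to the constant in the exponent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3.** *For some $c>0$, it is NP-hard to approximate $J_0^*$ within a factor $n^{c/\log\log n}$, or to find stationary local policies within that factor. This holds for deterministic, strongly connected agents and an explicit coverage reward.*

*Proof:* Suppose that a simple cycle of $G$ contains $\alpha$ and $\beta$, and let every agent follow it. Its subdivided length is the same for all agents, is a multiple of $L$, and is at most $2hL$. At the $j$th interior vertex of $\alpha$, let agent $y$ select target $j+y$. These policies are stationary and local. For at least half of the time steps they cover $m$ distinct targets, so $J_0^*\ge L/4$.

Suppose instead that no such cycle exists, and fix any stationary local policies. A recurrent class in which an agent can cover a target contains an interior vertex of $\alpha$, and hence a simple cycle through that vertex. This cycle avoids $\beta$, so its length is congruent to $a$ modulo $L$. The period of the class divides this length and is therefore coprime to $L/d$. It is also a multiple of $d$. Lemma 6 gives $J_0^*\le2Le^{-w/16}$.

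The two cases differ by a factor
$$e^{w/16}/8=n^{\Omega(1/\log\log n)},$$
which proves the claim about the value.

Policies within a smaller factor would also decide the instance. In the first case they must violate the hypothesis of Lemma 6, and in the second they cannot. That hypothesis can be checked in polynomial time from the supports of the policies. ∎

## VII. Conclusions

Without aperiodicity, the price of locality is unbounded, but it has a bound independent of the number of agents. In the worst case it is exponential in the number of primes dividing one agent's period. This gives $n^{\Theta(1/\log\log n)}$ both for the loss of stationary local policies and for their polynomial-time approximability. Polylogarithmic memory does not change this order, while $n^{\Omega(1)}$ bits restore a constant factor.

The constants in our upper and lower exponents differ, and the lower bounds are asymptotic. We leave open the exact constants and the case of agents that are not strongly connected.

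## References

[1] D. Sahabandu, L. Niu, A. Clark, and R. Poovendran, "Scalable planning in multi-agent MDPs," arXiv:2103.15894, 2021.

[2] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman, "Solving transition independent decentralized Markov decision processes," *J. Artif. Intell. Res.*, vol. 22, 2004.

[3] M. Petrik and S. Zilberstein, "Average-reward decentralized Markov decision processes," *IJCAI*, 2007.

[4] R. R. Kumar, P. Varakantham, and A. Kumar, "Decentralized planning in stochastic environments with submodular rewards," *AAAI*, 2017.

[5] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. G. Crawford, "Multi-agent reinforcement learning with submodular reward," arXiv:2603.06810, 2026.

[6] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour, "Cooperative multi-agent reinforcement learning with submodular trajectory rewards," arXiv:2611.04774, 2026.

[7] K. Fujii, "The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare," arXiv:2506.02655, 2025.

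[8] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, vol. 60, 2012.

[9] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Programming Study*, vol. 8, 1978.

[10] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[11] K. Ford, "The distribution of integers with a divisor in a given interval," *Ann. of Math.*, vol. 168, 2008.

[12] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[13] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, 1980.

[14] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, 1980.

## Appendix

*Proof of Lemma 5:* Write $v_p$ for the exponent of a prime $p$. By the Chinese remainder theorem, $\theta$ consists of independent coordinates: $\theta\bmod K$, and $\theta\bmod p^{v_p(D)}$ for each prime $p$ dividing $D/K$. We color these primes and then remove the agents' excess information one color at a time.

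*Step 1: coloring.* Give each such prime an independent uniform color in $\{1,\dots,w\}$. Let $I$ be the set of agents $i$ for which the primes dividing $d_i'$ have distinct colors. Each agent belongs to $I$ with probability at least $w!/w^w$. By submodularity,
$$f(\{o_i:i\in I\})\ge\sum_{i\in I}f(o_i\mid o_{<i}).$$
Hence we can fix a coloring for which $O^0=\{o_i:i\in I\}$ satisfies
$$\mathbf Ef(O^0)\ge\frac{w!}{w^w}\,\mathbf Ef(O). \tag{9}$$

*Step 2: intermediate sets.* For $i\in I$ and $0\le c\le w$, obtain $D_{i,c}$ from $D$ by lowering the exponent of each prime $p$ of color at most $c$ to $v_p(d_i)$. Thus $D_{i,0}=D$ and $D_{i,w}=d_i$.

For $c\ge1$, form $O^c=\{o_i^c:i\in I\}$ as follows. Given $\theta$, draw each $o_i^c$, with fresh private randomness, from the conditional law of $o_i$ given $\theta\bmod D_{i,c}$. With $o_i^0=o_i$, we have for all $c\ge0$
$$\Pr(o_i^c=\xi\mid\theta)=\Pr(o_i=\xi\mid\theta\bmod D_{i,c}). \tag{10}$$
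By monotonicity, $\mathbf Ef(O^w)\le\Phi(x)$. In view of (9), it remains to prove
$$\mathbf Ef(O^{c-1})\le3\,\mathbf Ef(O^c),\qquad c=1,\dots,w. \tag{11}$$

*Step 3: one color.* Fix $c$. For the rest of the proof, condition on all coordinates of $\theta$ other than those of color $c$.

Each $i\in I$ has at most one prime $p$ of color $c$ dividing $d_i'$. Let $\tau_i=\theta\bmod p^{v_p(d_i)}$ if there is one, and let $\tau_i$ be constant otherwise. Two facts hold:

- The element $o_i^c$ is a function of $\tau_i$ and private randomness.
- The elements $o_i^{c-1}$ and $o_i^c$ have the same law given $\tau_i$.

The first holds by construction. The second follows by averaging (10) over the coordinates of color $c$ given $\tau_i$, since these are independent of the fixed coordinates.

Group the agents by their prime of color $c$, with one further group for those that have none. Let $Y_g$ and $Z_g$ be the parts of $O^{c-1}$ and $O^c$ in group $g$. The sets $Z_g$ are mutually independent. Let $(\tilde Z_g)_g$ be a copy of $(Z_g)_g$ that is independent of everything else. Lemma 2 gives
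$$\mathbf Ef(O^{c-1})\le\mathbf Ef(O^c)+\sum_g\mathbf Ef(Y_g\mid\tilde Z_{<g}). \tag{12}$$

Order the agents within group $g$ by increasing exponent of their common prime, or arbitrarily if they have none. Then $\tau_i$ determines $\tau_j$ for every earlier agent $j$ of the group. Put
$$W_i=\tilde Z_{<g}\cup\{o_j^c:\ j\text{ precedes }i\text{ in group }g\}.$$
A second application of Lemma 2 gives
$$f(Y_g\mid\tilde Z_{<g})\le f(Z_g\mid\tilde Z_{<g})+\sum_{i\text{ in group }g}f(o_i^{c-1}\mid W_i).$$

The set $W_i$ is a function of $\tau_i$ and of randomness independent of $(\theta,o_i^{c-1},o_i^c)$. By the second fact, we may replace $o_i^{c-1}$ by $o_i^c$ in the last sum without changing its expectation. The sum then telescopes to $f(Z_g\mid\tilde Z_{<g})$. Therefore
$$\mathbf Ef(Y_g\mid\tilde Z_{<g})\le2\,\mathbf Ef(Z_g\mid\tilde Z_{<g})=2\,\mathbf Ef(Z_g\mid Z_{<g}),$$
where the equality uses the independence of the sets $Z_g$.

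The right-hand sides sum over $g$ to $2\,\mathbf Ef(O^c)$. Substituting into (12) and averaging over the fixed coordinates proves (11). ∎
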